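\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Sharp Monotonicity Threshold for the Voltage Regulation of a Fuel-Cell System with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The current of a real fuel cell (FC) depends on the history of its voltage. We determine how much monotonicity is needed to regulate a boost converter fed by such a cell. The converter has the usual averaged model, with a lossy inductor and a resistive load. The cell is any causal system that stays in a band around a decreasing curve and is strongly monotone, with constant $\alpha$, in an integral sense. The curve is assumed steeper than $\alpha$ and the setpoint attainable throughout the band, and the range of the duty cycle excludes the high-current equilibria. Let $\sigma^\star$ be the largest slope, in magnitude, of the constant-power curve inside the band. If $\alpha>\sigma^\star$, a saturated integrator with an explicit gain bound regulates the output voltage from every initial condition, with no model of the cell and no excitation. If $\alpha<\sigma^\star$, no causal controller regulates all these cells, although each memoryless one can be regulated. Under analogous assumptions the same threshold holds for general lossy single-switch converters, when regulation includes the settling of the state. For sources with exponentially fading memory, including rate-independent hysteresis, the threshold disappears and a single controller works without tuning.
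\end{abstract}

\section{Introduction}
A fuel cell (FC) is connected to its load through a power converter, whose controller must keep the output voltage constant. For control design the cell is usually represented by its polarization curve, a static and decreasing relation between voltage and current. Real cells depart from this description. Membrane hydration, gas transport, temperature and aging act on time scales that range from fractions of a second to months. As a result, the measured operating points fill a band rather than a curve.

The PI passivity-based controller (PI-PBC) of \cite{pi,zonetti} was applied to an FC and boost converter in \cite{cisneros}. Beltr\'an \emph{et al.} \cite{beltran} use strong monotonicity of the polarization curve to prove exponential convergence, and add an online estimator of a two-parameter curve under an excitation assumption. Two questions remain open there. First, the experiments display a hysteresis band that the theory does not cover. Second, the suggested extension to other converters needs a separable source and an orthogonality condition (C1 and C2 in \cite{beltran}). Behind both lies the problem studied here: \emph{when the source has memory and no model of it is available, is monotonicity enough for regulation?}

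Several lines of work come close to this problem. Low-gain integral control of nonlinear plants \cite{desoer,jwsp} requires an equilibrium map and an integrator slower than the whole plant. A hysteretic cell has no such map, and a cell with arbitrarily slow modes allows no such separation. Hysteresis is treated in \cite{mawby,ryan} for linear plants. General monotone dynamics are allowed in \cite{vanspranghe}, but the regulated output is the passive one, which the output voltage of a boost converter is not. Direct voltage control of this converter is analyzed in \cite{fang,cucuzzella} for an ideal source. In power electronics, Middlebrook's criterion \cite{middlebrook} compares the source impedance with the negative input resistance of a regulated converter. It is a small-signal test for a given controller.

We show that the answer depends on the size of the monotonicity constant $\alpha$, and that Middlebrook's negative conductance, denoted $\sigma^\star$, is the exact limit of feedback. Under Assumptions \ref{a1} and \ref{a2} below, which require a damped converter and a unique nondegenerate operating point for each position of the source in its band, we prove the following.
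\begin{itemize}
\item If $\alpha>\sigma^\star$, a saturated integrator regulates globally, whatever the memory of the source (Proposition \ref{pos}). For the FC system, a fixed gain with an explicit bound suffices (Proposition \ref{fc}).
\item If $\alpha<\sigma^\star$, every causal controller fails for some source in the class, even if it knows all the parameters and measures all the signals (Proposition \ref{neg}).
\item If the memory fades exponentially, at an unknown rate, a controller without tuning gains works for every $\alpha>0$ (Proposition \ref{fade}).
\end{itemize}
Propositions \ref{pos}--\ref{fade} hold for general single-switch converters, with neither C1 nor C2. The case $\alpha=\sigma^\star$ is not decided.

Some of the tools are borrowed. Storage functions of the velocities come from Krasovskii passivity \cite{kawano,cucuzzella}, and differentiating the loop is also standard for hysteresis \cite{ryan}. Projected integrators and decreasing adaptive gains appear in \cite{projected} and \cite{townley}. Worst-case uncertainties are constructed in converse small-gain and passivity theorems \cite{shamma,khong}, and limits valid for all nonlinear controllers are known for robust stabilization \cite{poolla,xie}. The obstruction found here concerns regulation alone, since our plant is bounded under every control and settles under every constant one.

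Section II describes the system and defines the threshold. Section III proves the general results, Section IV gives the explicit design for the FC system, and Section V concludes.

\noindent\textbf{Notation.} $I_q$ is the identity matrix and $|\cdot|$ the Euclidean norm. The subscripts $u$ and $w$ denote partial derivatives. $\mathcal L_p$ is the usual space of signals on $[0,\infty)$. The letters $c,c_0,c_1,\dots$ are positive constants, and $c$ may change from line to line. Differential relations hold almost everywhere.

\section{System description and control problem}
The FC system of \cite{beltran} is
\begin{subequations}\label{boost}
\begin{align}
C_{fc}\dot x_1&=i-x_2,\\
L\dot x_2&=x_1-R_px_2-ux_3,\\
C\dot x_3&=ux_2-Gx_3 .
\end{align}
\end{subequations}
Here $x_1$ and $i$ are the voltage and current of the cell, $x_2$ is the inductor current, $x_3$ is the output voltage and $1-u$ is the duty cycle. The constants, including the load conductance $G$ and the setpoint $x_3^\star$, are positive. This is a particular case of
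\begin{equation}\label{gen}
Q\dot x=(J_0-R)x+g(x)u+Bi,\qquad g(x):=J_1x+b,\qquad v:=B^\top x,\qquad e:=a^\top x-r,
\end{equation}
where $x\in\mathbb R^n$, $Q=Q^\top>0$, $R=R^\top\ge0$, and $J_0,J_1$ are skew-symmetric. The vectors $v,i\in\mathbb R^q$ are the port variables of the source, and $e$ is the regulation error. The scalar input lies in $U:=[u_m,u_M]$, and $\sat$ is the projection onto $U$. For \eqref{boost} we have $v=x_1$, $e=x_3-x_3^\star$, $R=\diag(0,R_p,G)$ and $U\subset(0,1]$.

We say that a trajectory is \emph{regulated} if
\begin{equation}\label{E}
E(t):=|e(t)|+\int_{t-1}^t|\dot x|\,ds\longrightarrow0 .
\end{equation}
The second term asks the state to settle. It does not ask it to converge, because the source may drift forever.

\subsection{Sources with memory}
Fix $\alpha>0$, $h>0$ and a central curve $I_{fc}\in C^2(\mathbb R^q,\mathbb R^q)$. A solution of \eqref{gen} on $[0,\infty)$, with $u(t)\in U$ and $i$ locally absolutely continuous, is \emph{admissible} if it has the following two properties.
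\begin{itemize}
\item[S1.] (\emph{Band}) The offset $w:=i-I_{fc}(v)$ stays in $\mathcal W:=\{w:|w|\le h\}$.
\item[S2.] (\emph{Monotonicity}) For some finite $\beta$,
$$\int_0^t\omega\,ds\le\beta\quad\text{for all }t\geq0,\qquad \omega:=\dot v^\top\frac{di}{dt}+\alpha|\dot v|^2 .$$
\end{itemize}
The constant $\beta$ is unknown and may depend on the trajectory. An \emph{admissible source} is a causal map $v\mapsto i$ that satisfies S1 and S2 for every locally Lipschitz $v$.

\begin{assumption}\label{a1}
$R_\alpha:=R+\alpha BB^\top>0$, and for all $v$,
$$M(v):=-\tfrac12\big[I_{fc}'(v)+I_{fc}'(v)^\top\big]-\alpha I_q>0.$$
\end{assumption}

Property S2 is the trajectory version of the strong monotonicity used in \cite{beltran}. It covers the following kinds of memory.

\begin{fact}\label{ex}
Property S2 holds in each of these cases.
\begin{itemize}
\item[(a)] The source is a scalar hysteresis operator, with loops of either orientation, all of whose branches have slope at most $-\alpha$.
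\item[(b)] Assumption \ref{a1} holds, $v$ is bounded and the offset drifts with $\dot w\in\mathcal L_2$.
\item[(c)] The source is time-invariant, with a state $z$ in a normed space that is Lipschitz near $t=0$, and the differences between any two of its trajectories satisfy $\int_0^t(\Delta v^\top\Delta i+\alpha|\Delta v|^2)\,ds\le\|\Delta z(0)\|^2$.
\end{itemize}
\end{fact}
\begin{IEEEproof}
In case (a), $\omega\le0$. In case (b),
\begin{equation}\label{om}
\omega=-\dot v^\top M(v)\dot v+\dot v^\top\dot w\le c|\dot w|^2 .
\end{equation}
In case (c), compare the trajectory with its shift by $s$, divide by $s^2$ and let $s\to0$.
\end{IEEEproof}

Case (c) places no restriction on the order or the time constants of the source. A simple example is the hydration model $i=I_1(v)+z$, $T\dot z=-z-\theta v$, with $\theta,T>0$ and $I_1'\le-\alpha$. In it $\alpha$ bounds the instantaneous slope, which can be much smaller than the slope of the steady-state curve.

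\subsection{Assignable equilibrium points}
Let $i=I_{fc}(v)+w$, with $u$ and $w$ constant. By Assumption \ref{a1}, the negative of the right-hand side of \eqref{gen} is strongly monotone in $x$. Hence there is a unique equilibrium $\bar x(u,w)$, which is $C^2$ by the implicit function theorem. Put $\bar e:=a^\top\bar x-r$.

\begin{assumption}\label{a2}
For every $w\in\mathcal W$:
\begin{itemize}
\item[(a)] $\bar e(u_m,w)>0>\bar e(u_M,w)$.
\item[(b)] $\bar e_u<0$ at every zero of $\bar e(\cdot,w)$ in $U$. This zero is therefore unique, and we denote it by $u^\star(w)$.
\item[(c)] With $x^\star(w):=\bar x(u^\star(w),w)$ and $v^\star:=B^\top x^\star$, the matrix $v^\star_w$ is invertible.
\end{itemize}
\end{assumption}

The assignable equilibria form the compact set $\mathcal E:=\{(x^\star(w),u^\star(w)):w\in\mathcal W\}$. With $i^\star:=I_{fc}(v^\star)+w$, define the input admittance of the regulated converter and the \emph{threshold} by
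\begin{equation}\label{sigma}
Y(w):=i^\star_w\,(v^\star_w)^{-1},\qquad \sigma^\star:=\max_{w\in\mathcal W,\ |z|=1}\ \big[-z^\top Y(w)z\big].
\end{equation}

\begin{lemma}\label{eq}
Consider \eqref{boost} under Assumptions \ref{a1} and \ref{a2}(a),(b). Then Assumption \ref{a2}(c) holds, $\bar x_3>0$ on $U\times\mathcal W$, the function $u^\star$ is increasing, and
\begin{equation}\label{sigfc}
\sigma^\star=\frac{G}{u^\star(-h)^2-R_pG}=\frac{x_2^\star}{x_1^\star-2R_px_2^\star}\bigg|_{w=-h}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The equilibrium equations are $x_2=Gx_3/u$, $x_1=(u+R_pG/u)x_3$ and
\begin{equation}\label{Om}
\Omega(u,x_3):=Gx_3/u-I_{fc}\big((u+R_pG/u)x_3\big)=w .
\end{equation}
The derivative of $\Omega$ in $x_3$ is positive. Thus $\bar x_3>0$ if and only if $w>-I_{fc}(0)$. This condition does not involve $u$, and it holds at $u_m$. Assumption \ref{a2}(b) says that, on $\mathcal E$,
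$$\Omega_u=\frac{x_3^\star}{u^2}\big[|I_{fc}'|(u^2-R_pG)-G\big]>0.$$
Therefore $u^2>R_pG$ and $u^\star_w=1/\Omega_u>0$. It follows that $v^\star_w=x_3^\star(1-R_pG/u^2)u^\star_w>0$ and $i^\star_w=-Gx_3^\star u^\star_w/u^2$. So $-Y=G/(u^2-R_pG)$, which is largest at $w=-h$.
\end{IEEEproof}

For the FC system, $\sigma^\star$ is the magnitude of the slope of the constant-power curve $vi-R_pi^2=G(x_3^\star)^2$ where it meets the lower edge of the band. Assumption \ref{a2} says that each curve $I_{fc}+w$ can deliver the required power on the low-current side of its maximum, and that $U$ contains this equilibrium and no other with $e=0$.

\subsection{Basic properties of the trajectories}
Put $A(u):=J_0+J_1u-R$ and $N:=\sat(u+e)-u$.

\begin{lemma}\label{basic}
Let Assumption \ref{a1} hold, and consider solutions of \eqref{gen} that satisfy S1.
\begin{itemize}
\item[(a)] There is a compact ellipsoid $K$ that every solution enters and never leaves. On $K$, $|\dot x|\le c$.
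\item[(b)] If $u$ and $i$ are locally absolutely continuous, $S:=\frac12\dot x^\top Q\dot x$ satisfies, on $K$,
\begin{equation}\label{kras}
\dot S=\omega-\dot x^\top R_\alpha\dot x+\dot u\,g^\top\dot x\le\omega-c_1|\dot x|^2+c_2\dot u^2 .
\end{equation}
\item[(c)] If $\dot x\in\mathcal L_2$, every limit point of $x$ is $\bar x(u,w)$ for some $(u,w)\in U\times\mathcal W$. If also $\dot u\in\mathcal L_2$, every limit point of $(x,u)$ has the form $(\bar x(u,w),u)$. If, in addition, $N\in\mathcal L_2$ and Assumption \ref{a2}(a) holds, the solution is regulated.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Since $v^\top[I_{fc}(v)-I_{fc}(0)]\le-\alpha|v|^2$, the derivative of $\frac12x^\top Qx$ is at most $-x^\top R_\alpha x+c|x|$. This gives (a). For (b), multiply $Q\ddot x=A\dot x+g\dot u+B\,di/dt$ by $\dot x^\top$.

For (c), the Cauchy--Schwarz inequality shows that the integral in \eqref{E} tends to zero. If $x(t_j)\to x_\infty$ with $t_j\to\infty$, then $x$ tends to $x_\infty$ uniformly on $[t_j,t_j+1]$. Average \eqref{gen} over these intervals. The equation is affine in $(u,w)$ and $U\times\mathcal W$ is compact and convex, so $x_\infty=\bar x(u,w)$ for a limit $(u,w)$ of the averages. If $\dot u\in\mathcal L_2$, the input is also asymptotically constant on these intervals. If $N\in\mathcal L_2$, then $\sat(u+\bar e)=u$ at the limit point. In that case $\bar e>0$ forces $u=u_M$ and $\bar e<0$ forces $u=u_m$. Assumption \ref{a2}(a) excludes both.
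\end{IEEEproof}

\section{Main result}
It helps to regard $\beta-\int_0^t\omega$ as a budget that the source spends in order to disturb the converter. When regulation is tight and the motion is slow, $di/dt\approx Y\dot v$, so $\omega\approx\dot v^\top(Y+\alpha I_q)\dot v$. Above the threshold every such motion uses up budget. Below it, the controller itself refills the budget.

\subsection{Regulation above the threshold}
We use the saturated integrator
\begin{equation}\label{ctrl}
\dot u=\kappa\,[\sat(u+e)-u],\qquad u(0)\in U,
\end{equation}
whose gain takes two values, $\kappa\in\{k^2,k\}$ with $0<k<1$. The gain starts at $k^2$, switches to $k$ when $e=0$, and returns to $k^2$ when $|e|=\delta$. A large error is thus removed slowly, so that its removal gives the source less budget than it spent to create the error.

\begin{lemma}\label{mult}
Let Assumptions \ref{a1} and \ref{a2} hold, with $\alpha>\sigma^\star$. There are smooth functions $p(x,u)\in\ker B^\top$ and $\gamma(x,u)>0$ on $\mathbb R^{n+1}$, and a neighborhood $\mathcal N$ of $\mathcal E$, such that on $\mathcal N$
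\begin{equation}\label{form}
\mathcal Q(y,s):=-y^\top R_\alpha y+s\,g^\top y+s\,p^\top(Ay+gs)+\gamma s\,a^\top y\le-c_0(|y|^2+s^2)
\end{equation}
for all $y\in\mathbb R^n$ and $s\in\mathbb R$.
\end{lemma}
\begin{IEEEproof}
Fix a point of $\mathcal E$ and put $\varphi(y):=-y^\top R_\alpha y+g^\top y$. If $Ay+g+B\iota=0$ for some $\iota\in\mathbb R^q$, multiplication by $y^\top$ gives
\begin{equation}\label{phi}
\varphi(y)=-(B^\top y)^\top\iota-\alpha|B^\top y|^2 .
\end{equation}
Let $\mathcal A$ be the affine set of those $y$ that satisfy such an equation together with $a^\top y=0$. For $y\in\mathcal A$, put $\xi:=\iota-I_{fc}'B^\top y$. The linearized equilibrium equation gives $y=\bar x_u+\bar x_w\xi$, and hence $\bar e_u+\bar e_w\xi=0$. Thus $u^\star_w\xi=1$ and $y=x^\star_w\xi$. In particular $B^\top y=v^\star_w\xi\ne0$ and $\iota=YB^\top y$. By \eqref{phi}, $\varphi(y)\le(\sigma^\star-\alpha)|B^\top y|^2<0$.

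The function $\mathcal Q(y,1)$ is the Lagrangian for maximizing the strictly concave quadratic $\varphi$ over $\mathcal A$, with multipliers $p\in\ker B^\top$ and $\gamma\in\mathbb R$. If $\mathcal A$ is nonempty, the optimal multipliers give $\max_y\mathcal Q(y,1)=\max_{\mathcal A}\varphi<0$. If $\mathcal A$ is empty, the Fredholm alternative gives $(p,\gamma)$ with $p^\top(Ay+g)+\gamma a^\top y\equiv-1$, and a large multiple of this pair again makes $\mathcal Q(\cdot,1)$ negative. Since $\mathcal Q(y,0)=-y^\top R_\alpha y$, the form $\mathcal Q$ is negative definite.

To find the sign of $\gamma$, take $y=\bar x_u$, for which $\iota=I_{fc}'B^\top y$. Then $p^\top(Ay+g)=0$, and $\varphi(y)\ge0$ by \eqref{phi} and Assumption \ref{a1}. Hence $\gamma\bar e_u<0$, that is, $\gamma>0$.

A valid pair $(p,\gamma)$ remains valid at nearby points, and convex combinations of valid pairs are valid. A partition of unity, with the pair $(0,1)$ used away from the compact set $\mathcal E$, completes the proof.
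\end{IEEEproof}

\begin{proposition}[Global regulation]\label{pos}
Let Assumptions \ref{a1} and \ref{a2} hold, with $\alpha>\sigma^\star$. For every sufficiently small $\delta>0$ there is $k_\delta>0$ with the following property. If $0<k<k_\delta$, every admissible trajectory of \eqref{gen}, \eqref{ctrl} has finitely many switchings, satisfies $\dot x\in\mathcal L_2$, and is regulated. The choice of $\delta$ and $k_\delta$ does not depend on $\beta$, on the initial condition or on the memory of the source.
\end{proposition}
\begin{IEEEproof}
The set $U$ is invariant under \eqref{ctrl}. The switching times do not accumulate, because $\dot e$ is bounded. We may therefore assume that $x\in K$. Shrink $\mathcal N$ so that $u+e\in U$ on it. The velocity $\dot x$ is a continuous function of $(x,u,w)$, so by compactness there is $\delta_0\in(0,1]$ such that $|e|\le\delta_0$ and $|\dot x|\le\delta_0$ imply $(x,u)\in\mathcal N$. Let $\delta\le\delta_0$. The constants below do not depend on $k$ or $\delta$.

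\emph{Step 1: dissipation while $\kappa=k$.} In this mode $|e|\le\delta$ and $|\dot u|\le k\delta$. Define
$$z:=p^\top Q\dot x,\qquad \Psi:=ez+\tfrac12\gamma e^2,\qquad V:=S+k\Psi .$$
Since $B^\top p=0$, the current $i$ drops out of $z$. Hence $z$ and $\Psi$ are smooth functions of $(x,u)$.

If $|\dot x|\ge\delta_0$, then $|\dot u|\le k|\dot x|$ and $|\dot\Psi|\le c|\dot x|\le c|\dot x|^2/\delta_0$. For small $k$, the term $-c_1|\dot x|^2$ in \eqref{kras} dominates both $c_2\dot u^2$ and $k\dot\Psi$.

If $|\dot x|<\delta_0$, then $(x,u)\in\mathcal N$ and $\dot u=ke$. Therefore
$$\dot V=\omega+\mathcal Q(\dot x,\dot u)+k\dot e\,z+\dot u\,\dot p^\top Q\dot x+\tfrac12e\,\dot u\,\dot\gamma .$$
The last three terms are bounded by $c(k+\delta)(|\dot x|^2+\dot u^2)$.

In both cases, for small $\delta$ and $k$,
\begin{equation}\label{fast}
\dot V\le\omega-c_3(|\dot x|^2+\dot u^2).
\end{equation}

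\emph{Step 2: the cost of leaving this mode.} Put $P:=S-\int_0^t\omega$, so that $P\ge-\beta$. Let $[t_0,t_1]$ be a complete interval with $\kappa=k$. Then $e(t_0)=0$ and $|e(t_1)|=\delta$. By \eqref{fast},
$$P(t_1)-P(t_0)\le-k\Psi(t_1)-c_3\int_{t_0}^{t_1}|\dot x|^2dt .$$
Let $\gamma_0:=\min_{K\times U}\gamma$. If $|z(t_1)|\le\gamma_0\delta/4$, then $\Psi(t_1)\ge\gamma_0\delta^2/4$. Otherwise, since $\dot e$ and $\dot z$ are bounded, $[t_0,t_1]$ ends with an interval of length $c\delta$ on which $|z|\ge\gamma_0\delta/8$. As $|z|\le c|\dot x|$, the integral is then at least $c\delta^3$, whereas $k|\Psi|\le ck$. With $\delta$ fixed and $k$ small, in either case
$$P(t_1)-P(t_0)\le-k\gamma_0\delta^2/4 .$$

\emph{Step 3: the intervals with $\kappa=k^2$.} On such an interval $e$ keeps its sign, so $u$ is monotone. Also $|\dot u|\le k^2(u_M-u_m)$. Hence $\int\dot u^2\le k^2(u_M-u_m)^2$, whatever the length of the interval. By \eqref{kras}, $P$ increases by at most $ck^2$.

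For small $k$, each full switching cycle therefore lowers $P$ by at least $k\gamma_0\delta^2/8$. Since $P$ is bounded below, the gain is eventually constant. Then $\dot x,\dot u\in\mathcal L_2$, by \eqref{fast} if the final gain is $k$, and by Step 3 and \eqref{kras} if it is $k^2$. Finally $N=\dot u/\kappa\in\mathcal L_2$, and Lemma \ref{basic}(c) applies.
\end{IEEEproof}

\subsection{Impossibility below the threshold}
In this subsection Assumptions \ref{a1} and \ref{a2} hold, and $\alpha<\sigma^\star$.

For a given initial state, a \emph{causal controller} is any map that assigns to each offset signal $w(\cdot)$ a measurable input with values in $U$, in such a way that the input on $[0,t]$ depends only on the offset on $[0,t]$. Every well-posed deterministic feedback with values in $U$ defines such a map. The feedback may be adaptive, hybrid or time-varying, it may know $I_{fc}$ and all the parameters, and it may measure $x$ and $i$ exactly.

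By \eqref{sigma} and continuity, there are $w_0$, a unit vector $\xi$ and $s_0,m>0$ with the following property. For $0\le s\le s_0$, the point $w_0+s\xi$ lies in $\mathcal W$, and $\hat v(s):=v^\star(w_0+s\xi)$ satisfies
\begin{equation}\label{margin}
\hat v'^\top M(\hat v)\hat v'-\xi^\top\hat v'=-\hat v'^\top(Y+\alpha I_q)\hat v'\ge2m .
\end{equation}
For \eqref{boost} we take $\xi=1$. A \emph{rest} is an interval on which $w=w_0$. A \emph{pulse} of duration $T$, starting at $t_0$, is
$$w=w_0+s(t)\xi,\qquad s(t):=s_0\sin^2\big(\pi(t-t_0)/T\big),\qquad t_0\le t\le t_0+T .$$
Over a pulse, $\int\dot s^2=\mu_0/T$ with $\mu_0:=\pi^2s_0^2/2$. Choose $m_0>0$ with $M\ge m_0I_q$ on $B^\top K$.

The next lemma shows that a slow pulse costs little budget, and that it earns budget when the state follows the assignable equilibria.

\begin{lemma}\label{pulse}
There is $\eta>0$ such that the following holds for every input and every trajectory in $K$.
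\begin{itemize}
\item[(a)] During a rest, $\omega\le0$. Over any part of a pulse of duration $T$, $\int\omega\le\mu_0/(4m_0T)$.
\item[(b)] If $|v-\hat v(s)|\le\eta$ throughout a pulse of duration $T$, then $\int\omega\le-m\mu_0/T$ over that pulse.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The identity in \eqref{om} gives $\omega\le\dot s^2/(4m_0)$, which proves (a).

For (b), put $Z(s):=M(\hat v(s))\hat v'(s)$ and $\Theta:=2Z-\xi$. Both are $C^1$. Completing the square gives $\dot v^\top M(v)\dot v\ge2\dot sZ^\top\dot v-\dot s^2Z^\top M(v)^{-1}Z$. Hence
$$-\omega\ge\dot s^2\big[\Theta^\top\hat v'-Z^\top M(v)^{-1}Z\big]+\dot s\,\Theta^\top\frac{d}{dt}\big[v-\hat v(s)\big].$$
At $v=\hat v(s)$ the first bracket equals the left-hand side of \eqref{margin}, so in general it is at least $2m-c\eta$. Integrate the last term by parts. There are no boundary terms, because $\dot s=0$ at both ends. Since $|\ddot s|+\dot s^2\le c/T^2$, the result is at most $c\eta/T$ in magnitude. Therefore $-\int\omega\ge(2m\mu_0-c\eta)/T$, with $c$ independent of $T$, and it suffices to take $\eta$ small.
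\end{IEEEproof}

From here to the end of the subsection, $D$ stands either for $E$, in the case of the general system \eqref{gen}, or for $|e|$, in the case of \eqref{boost}.

\begin{lemma}\label{rigid}
There are $\epsilon>0$ and $\tau\ge1$ such that the following holds for trajectories in $K$ with arbitrary inputs.
\begin{itemize}
\item[(a)] If $D\le\epsilon$ and $|\dot w|\le\epsilon$ on $[t-\tau,t+\tau]$, then $|v(t)-v^\star(w(t))|\le\eta$.
\item[(b)] Let two trajectories coincide up to time $t$. On $[t-\tau,t+\tau]$, let the first have $w=w_0$, and let the second have $w=w_0$ except for a pulse of duration one starting at $t$. Then they cannot both satisfy $D\le\epsilon$ on $[t-\tau,t+\tau]$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Suppose that one of the claims fails along sequences $\epsilon_j\to0$, $\tau_j\to\infty$, and shift $t$ to zero. The states and offsets are bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly, and the inputs converge weakly-$*$. As \eqref{gen} is affine in $u$, the limits are bounded solutions on $\mathbb R$, with $u\in U$ and $D\equiv0$. It is therefore enough to prove two statements about such solutions:
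\begin{itemize}
\item[(a$'$)] If $w$ is constant, then $x\equiv x^\star(w)$.
\item[(b$'$)] If $x=x^\star(w_0)$ for $t\le0$, the offset cannot consist of a single pulse on $[0,1]$.
\end{itemize}

If $D=E$, the state is constant and $e=0$. Thus $x=x^\star(w(t))$ for almost all $t$. This gives (a$'$). It also gives (b$'$), because $\hat v'\ne0$.

Now consider \eqref{boost} with $D=|e|$. Then $x_3\equiv x_3^\star$ and $x_2=Gx_3^\star/u$, so
$$C_{fc}\dot x_1=I_{fc}(x_1)+w-x_2,\qquad L\dot x_2=x_1-H(x_2),\qquad H(x_2):=R_px_2+G(x_3^\star)^2/x_2 .$$
We claim that, for $w_1\in\mathcal W$,
\begin{equation}\label{order}
w\ge w_1\text{ on }\mathbb R\quad\Longrightarrow\quad x_2\le x_2^\star(w_1)\ \text{ and }\ x_1\ge x_1^\star(w_1)\text{ on }\mathbb R .
\end{equation}
Let $x_1^-:=\inf x_1$ and $x_2^+:=\sup x_2$. A bounded $C^1$ function on $\mathbb R$ approaches each of its extreme values along a sequence on which its derivative tends to zero. Applied to $x_2$ and to $x_1$, this gives
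$$H(x_2^+)\ge x_1^-,\qquad I_{fc}(x_1^-)+w_1\le x_2^+ .$$
Since $I_{fc}$ is decreasing, $x_2^+-I_{fc}(H(x_2^+))\ge w_1$. By \eqref{Om}, this reads $\Omega(u^+,x_3^\star)\ge w_1$ with $u^+:=Gx_3^\star/x_2^+\in U$. Hence $\bar e(u^+,w_1)\le0$, so $u^+\ge u^\star(w_1)$ and $x_2^+\le x_2^\star(w_1)$. Then $I_{fc}(x_1^-)\le I_{fc}(x_1^\star(w_1))$, which completes the proof of \eqref{order}. The same argument applies with all inequalities reversed, and (a$'$) follows.

For (b$'$), put $\tilde x:=x-x^\star(w_0)$. Since $w\ge w_0$, \eqref{order} gives $\tilde x_1\ge0\ge\tilde x_2$. On the other hand, $L\dot{\tilde x}_2=\tilde x_1+f(t)\tilde x_2$ with $f$ bounded and $\tilde x_2(0)=0$. Thus $\tilde x_2\ge0$ for $t\ge0$. It follows that $\tilde x_2\equiv0$, then that $\tilde x_1\equiv0$, and finally that $w\equiv w_0$. This is a contradiction.
\end{IEEEproof}

\begin{proposition}[Impossibility]\label{neg}
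Let Assumptions \ref{a1} and \ref{a2} hold, with $\alpha<\sigma^\star$. There is $\epsilon>0$ such that, for every initial state, every causal controller and every $\beta>0$, some admissible source with constant $\beta$ produces
$$\limsup_{t\to\infty}E(t)\ge\epsilon .$$
For the FC system \eqref{boost}, the source can be chosen so that $\limsup_{t\to\infty}|x_3(t)-x_3^\star|\ge\epsilon$.
\end{proposition}
\begin{IEEEproof}
Take $\epsilon$ and $\tau$ from Lemma \ref{rigid}. We construct $w$ in stages $j=1,2,\dots$, after an initial rest that ends one time unit after the state has entered $K$. For stage $j$, choose $T\ge\tau$ with
$$\pi s_0/T\le\epsilon,\qquad \mu_0/(4m_0T)\le2^{-j-2}\beta,$$
and an integer $n_j\ge T/(4mm_0)$. Consider the following trial continuation of $w$: a rest of length $\tau$, then $n_j$ consecutive pulses of duration $T$, then a rest of length $2\tau$. Let the controller respond to it. There are two cases.

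\emph{Case 1: $D\ge\epsilon$ at some time during the trial.} Let $t^*$ be the first such time. Follow the trial to the end of the pulse or rest that contains $t^*$, and finish the stage there. By causality, the error at $t^*$ does occur. By Lemmas \ref{rigid}(a) and \ref{pulse}(b), every pulse completed by time $t^*-\tau$ has $\int\omega<0$. The stage contains at most two other pulses, because $T\ge\tau$.

\emph{Case 2: $D<\epsilon$ throughout the trial.} By the same lemmas, the $n_j$ pulses together give
$$\int\omega\le-n_jm\mu_0/T\le-\mu_0/(4m_0).$$
Follow the trial to the midpoint of its last rest. Insert there a pulse of duration one, and rest for the remaining time. By Lemma \ref{pulse}(a), this pulse adds at most $\mu_0/(4m_0)$ to $\int\omega$. By causality, the new trajectory coincides with the trial up to the midpoint. Lemma \ref{rigid}(b) then shows that it has $D>\epsilon$ at some time of the stage.

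In both cases the stage lasts at least $\tau$ and contains a time with $D\ge\epsilon$. Moreover, the integral of $\omega$ over any initial part of the stage is at most $2^{-j-1}\beta$. The concatenated offset is $C^1$ and stays in $\mathcal W$, and the resulting trajectory satisfies $\limsup D\ge\epsilon$ and $\int_0^t\omega\le\beta/2$ for all $t$.

It remains to define the source for an arbitrary voltage signal. Let it deliver $i=I_{fc}(v)+w(t)$ until $\int_0^t\omega$ first reaches $\beta$, and freeze the offset from then on. After freezing, $\omega\le0$. This source is therefore admissible with constant $\beta$. Along the trajectory just constructed it never freezes.
\end{IEEEproof}

The source in this proof is a worst-case one, fitted to the controller, and is not proposed as an electrochemical model. It shows that, below the threshold, any guarantee needs information about the cell beyond S1 and S2.

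\subsection{Sources with fading memory}
One piece of information that suffices is the following exponentially weighted form of S2.
\begin{itemize}
\item[S3.] For some $\lambda>0$, $\ \sup_{t\ge0}\int_0^t\exp(\lambda s)\,\omega(s)\,ds<\infty$.
\end{itemize}
Memoryless curves $I_{fc}+w$ and the hysteresis operators of Fact \ref{ex}(a) satisfy S3 for every $\lambda$. The hydration model of Section II-A satisfies it with $\lambda=2/T$, since there $\omega\le\dot v\dot z=-(T\dot z\ddot z+\dot z^2)/\theta$. The controller below does not need to know $\lambda$.

\begin{proposition}[Regulation without tuning]\label{fade}
Let Assumptions \ref{a1} and \ref{a2}(a) hold, with any $\alpha>0$. Consider \eqref{gen} in closed loop with
$$\dot u=\frac{\sat(u+e)-u}{\rho},\qquad\dot\rho=|\dot u|,\qquad u(0)\in U,\quad\rho(0)>0 .$$
Along every admissible trajectory that satisfies S3, the signals $x$, $u$ and $\rho$ have finite total variation, and $e\to0$.
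\end{proposition}
\begin{IEEEproof}
Take $\beta_1$ larger than the supremum in S3, and define $z>0$ by
$$z^2:=S+\exp(-\lambda t)\Big[\beta_1-\int_0^t\exp(\lambda s)\,\omega\,ds\Big].$$
By \eqref{kras}, $2z\dot z=-\dot x^\top R_\alpha\dot x+\dot u\,g^\top\dot x-\lambda(z^2-S)$. Once $x\in K$, there are therefore $\lambda_0,c_4>0$ with
\begin{equation}\label{iss}
\dot z\le-\lambda_0z+c_4|\dot u|,\qquad|\dot x|\le c_4z,\qquad|\dot N|\le c_4z+|\dot u| .
\end{equation}

Suppose that $\rho\to\infty$. Put $c_5:=2c_4/\lambda_0$ and $\Lambda:=|N|-c_5z$. For all large $t$,
$$\dot\Lambda\ge c_4z-\frac{1+c_4c_5}{\rho}(\Lambda+c_5z)\ge-\frac{1+c_4c_5}{\rho}\Lambda .$$
If $\Lambda>0$ at one such time, it stays positive. Then $N$ keeps its sign and $u$ is eventually monotone. Otherwise $|N|\le c_5z$ for all large $t$. Then $\dot z\le-(\lambda_0-c_4c_5/\rho)z$, so $z$ and $N$ decay exponentially. In both cases $\dot u\in\mathcal L_1$, which contradicts $\rho\to\infty$.

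Hence $\rho$ is bounded and $\dot u,N\in\mathcal L_1$. By \eqref{iss}, $\dot x\in\mathcal L_1$. These three signals are bounded, so they belong to $\mathcal L_2$, and Lemma \ref{basic}(c) applies.
\end{IEEEproof}

\section{An explicit design for the FC system}
For \eqref{boost}, the threshold can be reached without switching by integrating in the variable $\zeta:=\ln u$. Choose $u_1,u_2\in U$ with
\begin{equation}\label{limits}
u_1<u^\star(-h),\qquad u_2>u^\star(h),\qquad \mu:=\frac{\sqrt{G(R_p+1/\alpha)}}{u_1}<1 .
\end{equation}
By \eqref{sigfc}, this is possible exactly when $\alpha>\sigma^\star$. Let $\Pi$ be the projection onto $[\ln u_1,\ln u_2]$, and put $\ell:=\ln(u_2/u_1)$.

\begin{proposition}[Fixed-gain voltage feedback]\label{fc}
Let Assumptions \ref{a1} and \ref{a2} and condition \eqref{limits} hold. Consider \eqref{boost} in closed loop with
\begin{equation}\label{log}
u=\exp\zeta,\qquad\dot\zeta=k\,[\Pi(\zeta+y)-\zeta],\qquad y:=\frac{x_3^2-(x_3^\star)^2}{2(x_3^\star)^2},
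\end{equation}
where $u(0)\in[u_1,u_2]$ and
\begin{equation}\label{gain}
0<k<k^\star:=\frac{1-\mu}{\sqrt2\,(1+4\ell)\Big(\dfrac CG+\dfrac L{u_1}\sqrt{\dfrac G{R_p}}\Big)} .
\end{equation}
Then every admissible trajectory satisfies $u(t)\in[u_1,u_2]$, $\dot x\in\mathcal L_2$ and $x_3\to x_3^\star$.
\end{proposition}
\begin{IEEEproof}
The interval $[u_1,u_2]$ is invariant under \eqref{log}. Put $\nu:=\dot\zeta$ and $\psi:=x_3\nu$. Differentiating \eqref{boost}, and using $ux_2=C\dot x_3+Gx_3$, we obtain
\begin{equation}\label{vel}
C_{fc}\ddot x_1=\frac{di}{dt}-\dot x_2,\quad L\ddot x_2=\dot x_1-R_p\dot x_2-u(\dot x_3+\psi),\quad C\ddot x_3=u\dot x_2+(C\nu-G)\dot x_3+G\psi .
\end{equation}
Define $\Phi(\zeta,y):=k(x_3^\star)^2\int_0^y[\Pi(\zeta+s)-\zeta]\,ds$. Since $\nu$ lies between $0$ and $ky$,
$$\dot\Phi=\psi\dot x_3+(x_3^\star)^2\nu(\nu-ky)\le\psi\dot x_3 .$$
Consider the functions
$$V:=S+C\psi\dot x_3+\frac{2GL}{u}\psi\dot x_2+2G\Phi,\qquad \mathcal D:=\alpha\dot x_1^2+R_p\dot x_2^2+G\dot x_3^2+G\psi^2 .$$
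When $V$ is differentiated along \eqref{vel}, the terms in $u\psi\dot x_2$ and $G\psi\dot x_3$ cancel. What remains is
\begin{equation}\label{Vdot}
\dot V\le\omega-\mathcal D+\frac{2G}{u}\psi(\dot x_1-R_p\dot x_2)+C\dot x_3\big[\dot\psi+\nu(\dot x_3+\psi)\big]+\frac{2GL}{u}\dot x_2\big[\dot\psi-\nu\psi\big].
\end{equation}
By the Cauchy--Schwarz inequality, $(\dot x_1-R_p\dot x_2)^2\le(1/\alpha+R_p)(\alpha\dot x_1^2+R_p\dot x_2^2)$. The third term in \eqref{Vdot} is therefore at most $\mu\mathcal D$.

To bound the last two terms, let $\chi$ equal one when $\ln u_1<\zeta+y<\ln u_2$, and zero otherwise. Then
$$\dot\psi=\nu\dot x_3+k\chi(1+2y)\dot x_3-k(1-\chi)\psi .$$
We have $|\nu|\le k\ell$, and $|y|\le\ell$ when $\chi=1$. Hence both square brackets in \eqref{Vdot} are bounded in magnitude by
$$k(1+4\ell)(|\dot x_3|+|\psi|)\le\sqrt2\,k(1+4\ell)(\dot x_3^2+\psi^2)^{1/2}.$$
The last two terms of \eqref{Vdot} thus add up to at most $(1-\mu)(k/k^\star)\mathcal D$, and
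$$\dot V\le\omega-(1-\mu)(1-k/k^\star)\,\mathcal D .$$

By Lemma \ref{basic}(a), $V$ is bounded along the trajectory. Property S2 then gives $\dot x,\psi\in\mathcal L_2$. By Lemmas \ref{basic}(c) and \ref{eq}, $\liminf x_3>0$, so $\nu,\dot u\in\mathcal L_2$. Every limit point of $(x,u)$ is therefore of the form $(\bar x(u,w),u)$, with $\nu=0$ and $x_3>0$. At such a point $e<0$ would force $u=u_1$, and $e>0$ would force $u=u_2$. Both are impossible by \eqref{limits}, since $\bar e(u,w)$ has the sign of $u^\star(w)-u$.
\end{IEEEproof}

The controller \eqref{log} measures only the output voltage. The circuit parameters and the cell enter only through the inequalities \eqref{limits} and \eqref{gain}, so bounds on them are enough for the design.

To indicate the size of these quantities, we evaluate them for the test bench of \cite{beltran}. There $L=38.6\,\mu$H, $C=136\,\mu$F, $R_p=8.3\,$m$\Omega$, $x_3^\star=48\,$V and
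$$I_{fc}(v)=\big[(38.84-v)/0.984\big]^{1/0.865}.$$
This curve is steeper than $1\,$S up to $38.45\,$V. Beyond that voltage we replace it by a smooth continuation with the same property. We take $U=[u_1,u_2]=[0.6,0.8]$ and the illustrative values $h=2\,$A and $\alpha=1\,$S. Assumptions \ref{a1} and \ref{a2} then hold for both loads of \cite{beltran}.
\begin{itemize}
\item For $G=94.2\,$mS, we find $\sigma^\star\approx0.21\,$S and $k^\star\approx96\,\mathrm s^{-1}$.
\item For $G=47.1\,$mS, we find $\sigma^\star\approx0.09\,$S and $k^\star\approx69\,\mathrm s^{-1}$.
\end{itemize}
An integrator time constant of $15\,$ms is thus certified for both loads, however slow the memory of the cell may be. These values are computed from the formulas, and no experiment was performed.

\section{Conclusions}
Under Assumptions \ref{a1} and \ref{a2}, a monotone source with arbitrary memory can be regulated when its monotonicity constant exceeds the negative input conductance of the regulated converter. No estimate of the polarization curve is needed. When the constant is smaller, no causal controller works for the whole class, and regulation requires further information, such as fading memory.

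The results concern averaged models with one switch, and they do not cover the region near open circuit where the protective diode blocks and strong monotonicity is lost. Besides removing this restriction, two problems remain open. One is the boundary case $\alpha=\sigma^\star$. The other is the regulation of several outputs with several switches, where the sign argument in Step 3 of the proof of Proposition \ref{pos} is no longer available.

\end{document}
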